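# A One-Inequality Proof of the Near-Optimality Bound for Greedy Periodic Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the bound of Hu and Defourny on the loss of a policy greedy for an approximate value function, in a discounted periodic Markov Decision Process with finite state and action spaces. Adding a constant in each period turns the approximation into an upper bound on the optimal value without changing the policy. The result then follows by summing a single inequality along the trajectory of that policy. The proof starts from the definition of the optimal value, and needs no optimality equation, contraction estimate, or recursion on the loss. The same summation yields the computable bounds based on Bellman residuals. A two-state example attains the loss bounds for every cycle length, discount factor, and list of error tolerances.**

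## I. INTRODUCTION

A controller facing a daily cycle, such as the operator of a battery, can keep one approximate value function per period and choose its actions by one-step look-ahead. The accuracy of these functions may vary over the cycle. For finite discounted problems, the main result of Hu and Defourny [1, Proposition 1] says what the errors can cost: an error of at most $\epsilon$, located $k\ge1$ steps ahead, adds at most $2\gamma^k\epsilon$ to the loss, where $\gamma$ is the discount factor.

Two routes to such bounds are well known. The first derives a recursion for the worst-case loss. Singh and Yee [2] do so by comparing an optimal and a greedy action at a worst state, and [1] carries their argument around the cycle. The operator version of Bertsekas and Tsitsiklis [3, Proposition 6.1] is the shortest earlier proof that we know, and the recursive approach remains in use in recent expositions [4]. The second route writes the loss as a sum of action gaps, by the performance difference identity [5], and then bounds each gap.

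The proof given here first makes the approximation optimistic, after which one inequality suffices. Its ingredients have precedents. The invariance of greedy policies under constant shifts is classical and is noted in [1]. The fact that the score of an optimistic greedy action dominates the optimal value is standard in regret analysis, where Yang, Yang and Du [6] combine it with the sum of gaps. Loss bounds weighted by the trajectory of the greedy policy were obtained by de Farias and Van Roy [7], for approximations satisfying Bellman's inequality, and a componentwise bound of this kind is due to Munos [8]. Hansson and Wahlberg [9] give occupation-weighted bounds for stochastic shortest paths, and observe that the factor 2 drops to 1 when the errors have one sign. What we offer is a more economical proof assembled from these ideas.

The paper makes two contributions, both for finite discounted periodic problems.

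- It proves the main bound of [1], with the same assumption and constants, in one shift and one summation.
- It obtains the residual bounds of [1] by the same summation. This also gives the periodic form of the bounds of MacQueen [10] and Porteus [11], and hence a stopping test at least as tight as that of [1].

Section II sets up the problem. Section III contains the proofs and the comparison with earlier arguments. Section IV shows that the loss bounds are attained, and Section V concludes.

## II. PERIODIC DISCOUNTED PROBLEMS

### A. Problem Formulation

Fix a cycle length $p\ge1$ and a discount factor $\gamma\in(0,1)$. At time $t\ge0$, the state $S_t$ lies in a finite set $\mathcal S_t$. In state $s$, an action $a$ is taken from a finite nonempty set $\mathcal A_t(s)$. It earns $R_t(s,a)$ and leads to $s'\in\mathcal S_{t+1}$ with probability $P_t(s,a,s')$. These data depend on $t$ only modulo $p$.

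As in [1], a policy $\pi$ is a sequence of admissible decision rules $s\mapsto\pi_t(s)$. Writing $r_t$ for the reward collected at time $t$, define

$$
V_t^\pi(s)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^k r_{t+k}\,\Big|\,S_t=s\Big],
\qquad
V_t^*(s)=\sup_\pi V_t^\pi(s).
$$

The sequence $V^*$ is periodic because the data are. Every series below has bounded terms weighted by $\gamma^k$, and so converges absolutely.

### B. Greedy Policies

Given a periodic sequence of functions $W_t:\mathcal S_t\to\mathbb R$, the *score* of an action is

$$
q_t(s,a;W)=R_t(s,a)+\gamma\sum_{s'}P_t(s,a,s')\,W_{t+1}(s').
$$

A policy is *greedy* for $W$ if it always takes an action of highest score. Ties may be broken in any way.

Throughout, $\tilde V$ is a periodic approximate value function, $\tilde\pi$ is greedy for $\tilde V$, and the *loss* is

$$
L_i(s)=V_i^*(s)-V_i^{\tilde\pi}(s),\qquad 0\le i<p.
$$

The bounds of [1] are displayed as finite sums over a cycle. These are geometric series in closed form: for a $p$-periodic sequence of numbers $x$, grouping the terms by period gives

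$$
\Gamma_i(x):=\sum_{k\ge1}\gamma^k x_{i+k}
=\frac{\sum_{k=0}^{i}\gamma^{p+k-i}x_k+\sum_{k=i+1}^{p-1}\gamma^{k-i}x_k}{1-\gamma^p}.
\tag{1}
$$

## III. NEAR-OPTIMALITY BOUNDS FOR GREEDY POLICIES

### A. Bound in terms of the approximation errors

**Assumption.** There is a $p$-periodic sequence $\epsilon$ such that, for all $t$ and $s\in\mathcal S_t$,

$$
|V_t^*(s)-\tilde V_t(s)|\le\epsilon_t .
\tag{2}
$$

**Proposition 1** (Hu and Defourny [1]). *Under (2), every policy $\tilde\pi$ greedy for $\tilde V$ satisfies, for all $0\le i<p$ and $s\in\mathcal S_i$,*

$$
L_i(s)\le\Gamma_i(2\epsilon)
=\frac{\sum_{k=0}^{i}\gamma^{p+k-i}(2\epsilon_k)+\sum_{k=i+1}^{p-1}\gamma^{k-i}(2\epsilon_k)}{1-\gamma^p}.
\tag{3}
$$

When the tolerances are all equal, and in particular when $p=1$, this is the bound $2\gamma\epsilon/(1-\gamma)$ of [2].

*Proof of Proposition 1:* Put $U_t=\tilde V_t+\epsilon_t$. Then $0\le U_t-V_t^*\le2\epsilon_t$. All scores at time $t$ rise by the same constant, so $\tilde\pi$ is also greedy for $U$.

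A policy that takes action $a$ in state $s$ at time $t$ has value at most $q_t(s,a;U)$, because its value from the next state onward is at most $V^*_{t+1}\le U_{t+1}$. Since $\tilde\pi$ takes the action of highest score, along its trajectory we have

$$
V_t^*(S_t)\le\mathbb E^{\tilde\pi}\big[\,r_t+\gamma\,U_{t+1}(S_{t+1})\mid S_t\,\big].
\tag{4}
$$

Start this trajectory at $S_i=s$. Take expectations in (4), multiply by $\gamma^{t-i}$, and sum over $t\ge i$. The rewards add up to $V_i^{\tilde\pi}(s)$, and the first term on the left is $V_i^*(s)$. Moving the other terms on the left to the right gives

$$
V_i^*(s)-V_i^{\tilde\pi}(s)\le\sum_{k\ge1}\gamma^k\,\mathbb E^{\tilde\pi}\big[(U_{i+k}-V_{i+k}^*)(S_{i+k})\big].
\tag{5}
$$

The $k$-th expectation is at most $2\epsilon_{i+k}$, which proves (3). ∎

If $V^*$ is instead defined as the solution of the optimality equations, then (4) follows at once from $V^*\le U$, and the proof is otherwise unchanged.

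Inequality (5) holds for any periodic $U\ge V^*$ for which $\tilde\pi$ is greedy. It says that an optimistic controller loses at most the discounted overestimate at the states it visits. Choosing the smallest possible shift gives the span refinement of Proposition 1. Write $\operatorname{sp}(f)=\max f-\min f$.

**Corollary.** *In (3), each $2\epsilon_k$ can be replaced by $\operatorname{sp}(V_k^*-\tilde V_k)$.*

*Proof:* Apply (5) with $U_t=\tilde V_t+\max_s\big(V_t^*(s)-\tilde V_t(s)\big)$, for which $0\le U_t-V_t^*\le\operatorname{sp}(V_t^*-\tilde V_t)$. ∎

### B. Comparison with earlier proofs

For comparison, we write out the operator proof of [3] in periodic form. Let $T_t$ be the Bellman operator, let $\tilde T_t$ be the evaluation operator of $\tilde\pi$, and put $\ell_t=\|V_t^*-V_t^{\tilde\pi}\|_\infty$. Then

$$
\begin{aligned}
\ell_t&\le\|T_tV^*_{t+1}-T_t\tilde V_{t+1}\|_\infty+\|\tilde T_t\tilde V_{t+1}-\tilde T_tV^{\tilde\pi}_{t+1}\|_\infty\\
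&\le\gamma\epsilon_{t+1}+\gamma(\epsilon_{t+1}+\ell_{t+1}),
\end{aligned}
\tag{6}
$$

and this recursion is solved around the cycle. Three parts of that argument are absent from the proof in Section III-A.

1) *The optimality equation.* The first line of (6) uses $V_t^*=T_tV_{t+1}^*$. Inequality (4) contains only the direction that is immediate from the definition of $V^*$. No optimal or nearly optimal policy has to be constructed.

2) *The norm estimates.* Passing through (6) takes the contraction property of two operators and two triangle inequalities. After the shift the error has one sign, and the single comparison (4) replaces all four.

3) *The recursion.* There is no worst-case loss to propagate from one period to the next. Summing (4) gives the answer directly, and keeps the dependence on the visited states that (6) discards.

The route through action gaps has two stages: an identity for the loss, followed by an estimate of each gap. The cancellation in (5) is the one behind that identity. Applying it directly to (4) makes the separate identity, the optimal action values, and the gaps unnecessary.

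The saving is in steps and prerequisites. It is a modest one for a reader who takes the operator theory for granted, since (6) is then already brief.

### C. Bounds in terms of the residuals

The tolerances in (2) involve the unknown $V^*$. The same summation gives bounds that can be computed from $\tilde V$ and the model.

**Definition.** The *residual* at time $t$ is

$$
d_t(s)=\max_{a\in\mathcal A_t(s)}q_t(s,a;\tilde V)-\tilde V_t(s).
$$

Put $\overline\delta_t=\max d_t$, $\underline\delta_t=\min d_t$, $\delta_t=\max|d_t|$, and $w_t=\overline\delta_t-\underline\delta_t$.

**Proposition 2.** *For every periodic $\tilde V$, every policy $\tilde\pi$ greedy for it, and every $0\le i<p$, the following holds on $\mathcal S_i$:*

$$
d_i+\Gamma_i(\underline\delta)\le V_i^{\tilde\pi}-\tilde V_i\le V_i^*-\tilde V_i\le d_i+\Gamma_i(\overline\delta).
\tag{7}
$$

*In particular,*

$$
|V_i^*-\tilde V_i|\le\delta_i+\Gamma_i(\delta)
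=\frac{\sum_{k=0}^{i-1}\gamma^{p+k-i}\delta_k+\sum_{k=i}^{p-1}\gamma^{k-i}\delta_k}{1-\gamma^p},
\tag{8}
$$

$$
\operatorname{sp}(V_i^*-\tilde V_i)\le w_i+\Gamma_i(w),
\tag{9}
$$

$$
L_i\le\Gamma_i(w).
\tag{10}
$$

For $p=1$, these are classical bounds [10], [11], and the argument below is the usual telescoping one (see, e.g., [12]). Inequality (8) is Proposition 2 of [1], in the form reached at the end of its proof. Inequality (9), together with the Corollary above, gives the corollary of [1].

The stopping test of [1] substitutes (9) into (3), which bounds the loss by

$$
\sum_{k\ge1}\gamma^k\sum_{m\ge0}\gamma^m w_{i+k+m}=\sum_{n\ge1}n\,\gamma^n w_{i+n}.
$$

The bound (10) is the same series without the factor $n$. It is therefore never larger, and it is smaller by the factor $1-\gamma$ when the $w_t$ are equal and positive.

*Proof of Proposition 2:* By the definition of $d_t$, every policy $\pi$ satisfies

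$$
\mathbb E^\pi\big[\,r_t+\gamma\tilde V_{t+1}(S_{t+1})\mid S_t\,\big]\le\tilde V_t(S_t)+d_t(S_t),
$$

with equality for $\pi=\tilde\pi$. Summing from $S_i=s$ as before gives

$$
V_i^\pi(s)-\tilde V_i(s)\le d_i(s)+\sum_{k\ge1}\gamma^k\,\mathbb E^\pi\big[d_{i+k}(S_{i+k})\big],
$$

again with equality for $\tilde\pi$. Bounding $d_{i+k}$ above by $\overline\delta_{i+k}$ and taking the supremum over $\pi$ gives the last inequality of (7). Bounding it below by $\underline\delta_{i+k}$ in the equality for $\tilde\pi$ gives the first. The middle inequality holds by the definition of $V^*$.

Inequalities (8) and (9) follow by bounding $d_i$ in (7). Subtracting the two ends of (7) cancels $d_i$ and gives (10). ∎

## IV. AN EXAMPLE ATTAINING THE BOUNDS

The following periodic version of the familiar two-state example (see [3, Chapter 6]) shows that the short proof gives nothing away.

**Proposition 3.** *For every $p\ge1$, $\gamma\in(0,1)$, and nonnegative $p$-periodic sequence $\epsilon$, there are a deterministic two-state problem, a periodic $\tilde V$ satisfying (2), and a greedy policy for which (3) and (10) are equalities at one state of every period.*

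*Proof:* Let the states be $0$ and $1$. State $0$ is absorbing, with reward zero. In state $1$ at time $t$, the action *quit* earns zero and leads to $0$, while the action *stay* earns $-2\gamma\epsilon_{t+1}$ and leads to $1$. No reward is positive and quitting is free, so $V^*\equiv0$.

Take $\tilde V_t(0)=-\epsilon_t$ and $\tilde V_t(1)=\epsilon_t$, so that (2) holds. Both actions in state $1$ have score $-\gamma\epsilon_{t+1}$. The policy that always stays is therefore greedy, and its loss is

$$
L_i(1)=\sum_{k\ge0}\gamma^k\,2\gamma\epsilon_{i+k+1}=\Gamma_i(2\epsilon).
$$

Finally, $d_t(0)=\epsilon_t-\gamma\epsilon_{t+1}$ and $d_t(1)=-\epsilon_t-\gamma\epsilon_{t+1}$. Hence $w_t=2\epsilon_t$, and (10) is attained as well. ∎

## V. CONCLUSION

For finite discounted periodic problems, the near-optimality bound of [1] is the discounted sum of one inequality: under an optimistic approximation, the score of the greedy action is at least the optimal value. The factor 2 is the price of making the approximation optimistic, and the weights in the bound are those of a geometric series grouped by period. The same summation gives a computable bound on the loss, and the two-state example shows that neither loss bound can be lowered in general.
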